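# Adaptive unlearning can cost a full retraining per request under the Polyak-Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual finite-sum minimization maintains an $\epsilon$-optimal point of a changing average of functions. It has been proposed as a framework for unlearning in non-convex models that satisfy the Polyak-Łojasiewicz (PL) condition. We show that in the worst case no first-order method improves on retraining once deletion requests may depend on the published models.

We construct datasets of $n$ smooth losses with a constant PL condition number and bounded gradients at the minimizers. Their dimension and initial optimality gap are polynomial in $n$. On this class, every randomized method that keeps accuracy $\Theta(1/n)$ and unlearns needs $\Omega(n^2)$ first-order oracles (FOs) for training and $n/4$ adaptive deletions. The bound covers exact unlearning and approximate adaptive unlearning, allows unlimited memory, and is matched by retraining after every request. It holds although the set of minimizers never changes.

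For requests fixed in advance, we give an exact unlearning method for the same class with $\mathcal O(\log^2 n)$ expected FOs per request.

## 1 Introduction

*Finite-sum minimization* asks for an approximate minimizer of
$$g_S(x):=\frac1{|S|}\sum_{f\in S}f(x),$$
where each $f\in S$ is the loss of a model $x$ on one data point. Its cost is the number of *first-order oracles* (FOs), each of which evaluates one loss and its gradient at one point.

*Continual minimization and unlearning:* Mavrothalassitis et al. (2024) introduced *continual finite-sum minimization* (CFSM), in which $S$ grows and an $\epsilon$-optimal point is needed at every stage. Our starting point, [CFSM-PL], extends it from strong convexity to the PL condition, with $\tilde{\mathcal O}(n/\sqrt\epsilon)$ FOs in total. That work also proposes CFSM as a cheap way to remove data from non-convex models, and supports the proposal with experiments.

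Optimality alone does not imply that anything has been forgotten. A PL function can have many minimizers, and the one that a method selects can reveal the data it has seen. [CFSM-PL] assumes "diminishing returns", which forces the set of minimizers to have small diameter. Overparametrized models, the usual motivation for the PL condition, have large sets of minimizers. We ask what forgetting costs when such sets are allowed.

**Example 1.** *(Adaptive requests) A user runs a membership test on the published model, finds that it exposes her data, and asks for deletion. Her request depends on the random choices of the method. Gupta et al. (2021) showed that such requests can invalidate guarantees proved for request sequences fixed in advance.*

**Our contribution and results:** We prove that requests of this kind can force the cost of a retraining each time.

**Main Result.** *Consider $n$ smooth losses with a sufficiently large constant PL condition number, bounded gradients at the minimizers, and suitable polynomial dimension and initial gap. At accuracy $\Theta(1/n)$, training followed by exact unlearning of $n/4$ points costs $\Theta(n^2)$ FOs in the worst case if the requests are adaptive. It costs $\mathcal O(n\log^2n)$ FOs if they are fixed in advance.*

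Table 1: Amortized FOs per request for $\epsilon=\Theta(1/n)$ and constant condition number. The last three rows concern the class in the Main Result.

| Method | Requests | Unlearning guarantee | FOs |
|---|---|---|---|
| CSVRG-PL [CFSM-PL], with diminishing returns | fixed insertions | none | $\tilde{\mathcal O}(\sqrt n)$ |
| Algorithm 1 (Theorem 2) | fixed | exact | $\mathcal O(\log^2n)$ |
| Retraining | adaptive | exact | $\mathcal O(n)$ |
| Every method (Theorem 1) | adaptive | exact or approximate | $\Omega(n)$ |

**Remark 1.** *(Earlier work on unlearning) Ullah et al. (2021) and Ullah & Arora (2023) give exact unlearning methods for convex losses and fixed requests. Regehr et al. (2026) study optimal statistical rates for strongly convex losses and leave computational constraints open. The closest lower bound that we know is by Van Waerebeke et al. (2025). It concerns iterative methods that start at the old minimizer and sample only retained data. Radić et al. (2026) prove memorization lower bounds for methods without access to the retained data. Our lower bound restricts neither the training procedure, nor the memory, nor which losses can be queried.*

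**Remark 2.** *(Origin of the tools) We use the fingerprinting code of Boneh & Shaw (1998). Such codes give lower bounds for privacy (Ullman, 2013; Bun et al., 2014) and adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015), where encryption often limits what an algorithm can see. We obtain that limit from random directions hidden in flat regions, as in Woodworth & Srebro (2016) and Carmon et al. (2020). Beimel et al. (2022) separate fixed from adaptive inputs for other dynamic problems. Our new ingredients are a PL landscape on which every cheaply found minimizer carries a fingerprint, and a way to charge a retraining for each fingerprint that is erased.*

## 2 Preliminaries and Results

A dataset $S$ is a finite nonempty set of functions $f:\mathbb R^d\to\mathbb R$ with distinct identifiers. We write $g_S^\star=\min g_S$, $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$.

**Assumption 1.** *For given $L\ge\mu>0$ and $\sigma,\Delta>0$, every dataset $S$ that occurs satisfies the following.*

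1. *Every $f\in S$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.*
2. *$g_S$ attains its minimum and is $\mu$-PL: $\|\nabla g_S(x)\|^2\ge2\mu(g_S(x)-g_S^\star)$ for all $x$.*
3. *$\frac1{|S|}\sum_{f\in S}\|\nabla f(x^\star)\|^2\le\sigma^2$ at every minimizer $x^\star$ of $g_S$.*
4. *$g_S(0)-g_S^\star\le\Delta$.*

For a target accuracy $\epsilon$ we set
$$\kappa=L/\mu,\qquad M=\sigma^2/(\mu\epsilon),\qquad K=\max\{1,\lceil\log_2(\Delta/\epsilon)\rceil\}.$$

A *method* is any measurable randomized procedure that accesses the functions through FOs. It may query every function it has received, including deleted ones, at any point of $\mathbb R^d$. It receives $S_0$ and publishes $\hat x_0$. At stage $i\ge1$, a request inserts or deletes one function, which gives $S_i$, and the method publishes $\hat x_i$.

A *requester* chooses $S_0$ and the requests, subject to Assumption 1. It is *oblivious* if the requests are fixed in advance, and *adaptive* if they may depend on the models published so far. We write $\pi_i$ for the first $i$ requests.

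**Definition 1** (Accuracy). *A method is $\epsilon$-accurate against a class of requesters if $\mathbb E[g_{S_i}(\hat x_i)-g_{S_i}^\star]\le\epsilon$ for every requester in the class and every stage $i$.*

**Definition 2** (Unlearning). *A method is $(\alpha,\delta)$-unlearning against a class of requesters if there is a probability kernel $\mathcal R$ from datasets to models with the following property. For every requester in the class, every stage $i$ and every measurable set $E$,*
$$\Pr[(\pi_i,\hat x_i)\in E]\le e^\alpha\Pr[(\pi_i,x')\in E]+\delta,$$
*where $x'$ is drawn afresh from $\mathcal R(S_i)$. The case $\alpha=\delta=0$ is called exact.*

Usually $\mathcal R$ is retraining, but we allow any kernel. The adaptive $(\alpha,\beta,\gamma)$-unlearning of Gupta et al. (2021) implies Definition 2 with $\delta=\beta+\gamma$.

**Theorem 1** (Adaptive requests). *There are absolute constants $\kappa_0,C,c>0$ with the following property. Let $n\ge4$, $T\ge1$, $\alpha\ge0$, and*
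$$\kappa\ge\kappa_0,\qquad M\ge C,\qquad\Delta\ge C(1+\alpha)(n+T)^5\sigma^2/\mu.$$
*In a dimension $d$ polynomial in $n$, $T$ and $1+\alpha$, consider any method that is $\epsilon$-accurate against adaptive requesters and is either*

*(i) $(\alpha,1/2)$-unlearning against adaptive requesters, or*

*(ii) $(\alpha,0)$-unlearning against oblivious requesters.*

*Then some deterministic adaptive requester, with $|S_0|=n$ and $T$ deletions, makes the method use at least*
$$c\,T\min\{n,M\}$$
*FOs in expectation, training included. If $T\le n/4$, the requester only deletes. Otherwise it follows each deletion by one insertion. All of its datasets have the same compact set of minimizers.*

In case (ii), a deterministic method that is accurate on every fixed sequence obeys the bound on some fixed sequence.

**Theorem 2** (Oblivious requests). *Under Assumption 1, in every dimension, Algorithm 1 is $\epsilon$-accurate and exactly unlearning against oblivious requesters. Training takes $\mathcal O(M+\kappa^2K)$ FOs. An insertion or deletion at dataset size $n$ takes*
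$$\mathcal O\big(\kappa^2K^2(M+\kappa^2)/n\big)$$
*FOs in expectation.*

Training afresh after every request is accurate and exact against adaptive requesters. It costs $\mathcal O(M+\kappa^2K)$ FOs per request with Algorithm 1, or $\mathcal O(\kappa nK)$ with gradient descent. For constant $\kappa$, Theorem 1 is therefore tight up to a constant when $K\le M\le n$, and up to $\mathcal O(K)$ otherwise. The Main Result is the case $M=n$, $T=\lfloor n/4\rfloor$, $\alpha=0$ and $\Delta=\Theta(n^5\sigma^2/\mu)$.

## 3 Our Construction and the Lower Bound

The hard model has two parts, $x=(u,w)$. The losses of the *users* admit many optimal values of $u$, but any value found with few FOs exposes some user. The requester deletes that user, which forces $u$ to move far away. A second group of losses, which is never deleted, makes the optimal $w$ expensive to compute at each new $u$. In this section and its proofs, $\mathcal O(1)$ denotes an absolute constant.

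### 3.1 Two losses with the same minimizers

Let $\omega(s)$ equal $1$ for $s\le0$, $\cos^2(\pi s/2)$ on $[0,1]$, and $0$ for $s\ge1$. Put
$$\zeta(s)=\omega(s/200-1),\qquad h(s)=\int_{-\infty}^s\min\{1,(s'-1)_+\}\,ds'.$$
Fix unit vectors $e^0\in\mathbb R^q\times\{0\}$ and $e^1\in\{0\}\times\mathbb R^q$. For $v\in\mathbb R^{2q}$ define
$$a=\zeta(\|v\|)\langle e^0,v\rangle,\quad b=\zeta(\|v\|)\langle e^1,v\rangle,\quad\ell=4-h(a)-h(b),\quad W=(\|v\|-11)_+.$$
With $\chi(a,b)=\omega\big(\frac{a+13}{16}\big)\,\omega(b-2)$ and $\theta\in[0,1]$, let
$$\Gamma_\theta(v)=\tfrac12\ell_+^2+(1-\theta)\chi(a,b)+\theta\chi(b,a)+\tfrac12W^2,\qquad\tau(v)=1-\omega(b-1).$$
Both $7e^0$ and $7e^1$ minimize every $\Gamma_\theta$. Starting from the origin, however, $\Gamma_0$ reveals only $e^0$ and $\Gamma_1$ reveals only $e^1$. The value $\tau(v)\in[0,1]$ records whether $v$ uses $e^1$.

**Lemma 1.** *The following hold uniformly in $q$ and $\theta$.*

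1. *$\Gamma_\theta$ is $\mathcal O(1)$-smooth, $0\le\Gamma_\theta\le\mathcal O(1)\|\nabla\Gamma_\theta\|^2$, and $\Gamma_\theta(0)\le9$. Its zero set is $\{\ell\le0,\ \|v\|\le11\}$, which is nonempty.*
2. *Where $|b|<1$, we have $\tau=0$, and replacing $e^1$ by $0$ changes neither $\Gamma_0$ nor $\tau$. Where $|a|<1$, replacing $e^0$ by $0$ changes neither $\Gamma_1$ nor $\tau$.*
3. *If $|a|<1$ and $\Gamma_\theta(v)\le1$, then $\tau(v)=1$.*

The proof is in Appendix A. Non-convexity is essential here. A convex $\Gamma_0$ would satisfy $\langle\nabla\Gamma_0(0),7e^1\rangle\le-\Gamma_0(0)<0$, so its first gradient would depend on $e^1$.

### 3.2 The random instance

Fix an integer $1\le m\le n/4$, and put $n_0=n-m\lceil n/(4m)\rceil\in[n/2,3n/4]$. There are $N$ users, where $N=n_0$ if $T\le n/4$ and $N=n_0+T$ otherwise. Set
$$r=\big\lceil8N^2(\alpha+(T+1)\ln N+5)\big\rceil,\qquad D=(N+1)r.$$

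*The users.* Let $u=(u_1,\dots,u_D)$ with $u_j\in\mathbb R^{2q}$. Each block $j$ has its own independent uniformly random vectors $e_j^0,e_j^1$, which define $\Gamma^j_\theta$ and $\tau^j$.

Draw a uniform bijection $\rho:\{0,\dots,N\}\times[r]\to[D]$, and say that block $\rho(s,l)$ has *type* $s$. User $y\in[N]$ has bit $\beta_{yj}=1$ if the type of $j$ is at least $y$, and $\beta_{yj}=0$ otherwise. This is the Boneh–Shaw code. Her loss is
$$f_y(u,w)=\sum_{j=1}^D\Gamma^j_{\beta_{yj}}(u_j).$$
With $t(u)=(\tau^j(u_j))_{j}\in[0,1]^D$, her membership test is
$$\mathrm{score}_y(x)=\frac1r\sum_{l=1}^r\big(t_{\rho(y,l)}(u)-t_{\rho(y-1,l)}(u)\big).$$

*The permanent losses.* We use the random Fourier features of Rahimi & Recht (2007). Appendix B proves the properties that we need.

**Lemma 2.** *For some $p$ polynomial in $D$ and $T$, there is a smooth map $\phi:\mathbb R^D\to\mathbb R^{2p}$ with $\|\phi\|=1$ whose first and second derivatives have operator norm at most $2$, and such that*
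$$|\langle\phi(t),\phi(t')\rangle|\le e^{-\|t-t'\|^2/2}+\frac1{2T}\qquad\text{for all }t,t'\in[0,1]^D.$$

Fix such a map. Let $w=(w_1,\dots,w_m)$ with $w_k\in\mathbb R^q$. Draw independent uniformly random linear isometries $U_k:\mathbb R^{2p}\to\mathbb R^q$, and put
$$P_k(u,w)=\tfrac12\|w\|^2-\zeta(\|w\|)\langle w_k,U_k\phi(t(u))\rangle+\frac{\zeta(\|w\|)^2}{2m}.$$
The vector $\Phi(u)=\frac1m\big(U_k\phi(t(u))\big)_{k\in[m]}$ has norm $m^{-1/2}$, so
$$P:=\frac1m\sum_{k=1}^mP_k=\tfrac12\big\|w-\zeta(\|w\|)\Phi(u)\big\|^2.\tag{1}$$

*The requester.* The dataset $S_0$ contains $f_1,\dots,f_{n_0}$ and $\lceil n/(4m)\rceil$ copies of each $P_k$. In each of $T$ *rounds*, the requester deletes the present user with the highest score on the latest model, breaking ties by index. If $T>n/4$, it then inserts the next unused user. We write $x^{(i)}=(u^{(i)},w^{(i)})$ for the model published after $i$ complete rounds.

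**Lemma 3.** *There are absolute constants $L_0,\mu_0,\sigma_0$ such that every dataset reachable in this way, whichever users are deleted, satisfies Assumption 1 with parameters $(L_0,\mu_0,\sigma_0,9D+1)$. All these datasets have minimum value $0$ and the same compact set of minimizers.*

The proof is in Appendix C.

### 3.3 Why every deletion is expensive

Let $J=mT$ and $q=10^8J(D+mp)$, so that $d=(2D+m)q$. The *stopped run* is the interaction stopped just before FO number $J+1$. Probabilities are over both the instance and the method.

Call $e_j^1$ *hidden* if $j$ has type $0$, and $e_j^0$ *hidden* if $j$ has type $N$. These are the directions to which no user's loss leads.

**Lemma 4** (Hidden directions). *With probability at least $0.99$, every query point and every $x^{(i)}$, $i<T$, of the stopped run satisfies $|\zeta(\|u_j\|)\langle e,u_j\rangle|<1$ for every hidden vector $e$, where $j$ is the block of $e$.*

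By Lemmas 1 and 4, an accurate model has $t_j=0$ on type $0$ and $t_j=1$ on type $N$. Its scores then sum to $1$, so some user scores at least $1/N$. Unlearning prevents that user from being absent.

**Lemma 5** (Absent users). *Under hypothesis (i) or (ii), for each $i<T$, with probability at least $0.49$ every user absent after round $i$ has $\mathrm{score}_y(x^{(i)})\le1/(2N)$.*

Hence many of the published models have nearly orthogonal features $\phi(t(u^{(i)}))$. The last lemma shows that the method learns $U_k$ essentially only on features that it has queried. Let $V_k$ be the span of the vectors $\phi(t(u))$ over all queries $(u,w)$ to copies of $P_k$ in the stopped run.

**Lemma 6** (Queried features). *With probability at least $0.99$, every $x^{(i)}$, $i<T$, of the stopped run satisfies $\mathrm{dist}(U_k^\top w_k^{(i)},V_k)\le\|w_k^{(i)}\|/5$ for all $k\in[m]$.*

Lemmas 4–6 are proved in Appendices D–F. Appendix G combines them into a lower bound of $mT/16$ expected FOs.

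## 4 Our Method and Convergence Results

Against an oblivious requester, a small random sample can decide which minimizer is approached, because a request is unlikely to hit that sample. Our method computes anchors $z_1,\dots,z_K$ of increasing accuracy. Early anchors depend on few data points and rarely change. Late anchors change often, but few gradients are evaluated at them.

The estimator is a form of nested variance reduction (Zhou et al., 2018). The inner loop is SARAH (Nguyen et al., 2017), analyzed as in Li et al. (2021).

Put $\epsilon_k=2^{K-k}\epsilon$, $M_k=\sigma^2/(\mu\epsilon_k)$ and $H=\lceil16\kappa\rceil$. Let $k_0$ be the least $k\in\{0,\dots,K\}$ with $M_k\ge\kappa^2K$, or $K$ if there is none. Put $s_k=\min\{k-1,k_0\}$. Epoch $k$ uses the following batches:

- $A_k$, of nominal size $\lceil8M_k+16\kappa^22^{k-s_k}\rceil$;
- $B_{k,j}$ for $s_k<j<k$, of nominal size $\lceil1200\kappa^2K2^{k-j}\rceil$;
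- $C_{k,l}$ for $l\in[H]$, of nominal size $H$.

On arrival, every data point draws an independent uniform label in $[0,1]$ for each batch. A batch of nominal size $b$ consists of the $\min\{b,|S|\}$ present points with the smallest labels. We write $\nabla_B(x)$ for the average gradient over a batch $B$.

**Algorithm 1**

*Training.* Set $z_0=0$. For $k=1,\dots,K$:

1. Set $x_0=z_{k-1}$ and $v_0=\nabla_{A_k}(z_{s_k})+\sum_{s_k<j<k}\big(\nabla_{B_{k,j}}(z_j)-\nabla_{B_{k,j}}(z_{j-1})\big)$. Store the gradient sums of these batches.
2. For $l=1,\dots,H$, set $x_l=x_{l-1}-v_{l-1}/(2L)$ and $v_l=v_{l-1}+\nabla_{C_{k,l}}(x_l)-\nabla_{C_{k,l}}(x_{l-1})$.
3. Store $z_k=x_H$.

Publish $z_K$.

*Request.* Update the batches. Each gains at most one point and loses at most one point. For $k=1,\dots,K$:

1. Recompute each stored sum of epoch $k$ whose anchors have moved. Correct the other sums for the points gained and lost.
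2. If any batch of epochs $1,\dots,k$ has changed, recompute $z_k$ from the stored sums.

Discard a deleted function and its labels, and publish $z_K$.

The stored state is always the one that training produces from the present points and their labels. For a fixed request sequence these labels are independent and uniform. Unlearning is therefore exact, even for the entire state. Theorem 2 follows from two lemmas, proved in Appendices H and I.

**Lemma 7** (Convergence). *For every fixed dataset satisfying Assumption 1 and every $k\in[K]$,*
$$\mathbb E[g_S(z_k)]-g_S^\star\le\epsilon_k,\qquad\mathbb E\|z_k-z_{k-1}\|^2\le300\,\epsilon_k/\mu.$$

**Lemma 8** (Cost). *Training takes $\mathcal O(M+\kappa^2K)$ FOs. A fixed request at dataset size $n$ takes $\mathcal O(\kappa^2K^2(M+\kappa^2)/n)$ FOs in expectation.*

## 5 Conclusion

Under the PL condition, the cost of unlearning depends on how the requests are chosen. On the class in the Main Result, a request fixed in advance costs $\mathcal O(\log^2n)$ FOs, while an adaptive request costs $\Theta(n)$ amortized FOs in the worst case. A single model is optimal throughout the hard sequence, so this cost comes from forgetting alone.

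**Limitations:** The lower bound needs high dimension, a large constant $\kappa_0$, a large set of minimizers and a polynomial initial gap. It does not cover the diminishing-returns assumption of [CFSM-PL]. Its losses have bounded gradients at the minimizers but not everywhere, and we do not know whether the same separation holds for uniformly Lipschitz losses. We do not determine the optimal dependence on $\kappa$. Theorem 2 counts FOs and assumes exact arithmetic.

## A Proof of Lemma 1

Write $\Gamma_\theta=\psi(a,b)+\frac12W^2$. The function $\psi$ takes values in $[0,9]$. Its partial derivatives are Lipschitz and lie in $[-6,0]$. The functions $a$ and $b$ have $\mathcal O(1)$-Lipschitz gradients of norm at most $1+\pi<5$, and $\frac12W^2$ is $1$-smooth. This gives smoothness and $\Gamma_\theta(0)\le9$.

The two $\chi$ terms vanish unless $a,b<3$, in which case $\ell\ge1$. Hence
$$\tfrac12\ell_+^2+\tfrac12W^2\le\Gamma_\theta\le\tfrac32\ell_+^2+\tfrac12W^2.\tag{2}$$
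This identifies the zero set, which contains $v^\circ=7e^0+7e^1$.

We turn to the PL inequality. If $\|v\|\ge200$, then $\|\nabla\Gamma_\theta\|\ge W-60\ge W/2$ and $\Gamma_\theta\le W^2$, which suffices.

If $\|v\|<200$, then $a$ and $b$ are linear near $v$. Put $\Lambda=\langle\nabla\Gamma_\theta(v),v-v^\circ\rangle$, so that $\Lambda\le210\|\nabla\Gamma_\theta(v)\|$. The gradient of $\psi$ vanishes unless $\ell>0$, and then $7-a\ge1$ and $7-b\ge1$. Since also $\|v^\circ\|<10$,
$$\Lambda\ge-\partial_a\psi-\partial_b\psi+W.$$
Each summand of $\psi$ is nonincreasing in both arguments, so it contributes nonnegatively to the right side. There are three cases.

- If $\max\{a,b\}\ge2$, then $h'(a)+h'(b)\ge1$, so $\Lambda\ge\ell_+$.
- If $\|v\|\ge12$, then $\Lambda\ge W\ge1$.
- Otherwise $a,b\in(-12,2)$. Both $-\partial_a[\chi(a,b)]$ and $-\partial_b[\chi(b,a)]$ are then at least $\frac\pi{32}\sin\frac\pi{16}>\frac1{60}$, so $\Lambda\ge1/60$.

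Since $\ell_+\le4$, we always have $\Lambda\ge\max\{\ell_+/240,W\}$. Now (2) proves part 1.

Part 2 holds because $h(s)=0$ and $\omega(s-2)=\omega(s-1)=1$ for $s\le1$. For part 3, if $|a|<1$ and $b<2$, then $\ell>7/2$ and $\Gamma_\theta>6$. So $b\ge2$, which gives $\tau=1$. ∎

## B Proof of Lemma 2

Draw $\nu_1,\dots,\nu_p$ independently and uniformly from $\{\pm1\}^D$, and put
$$\phi(t)=p^{-1/2}\big(\cos\langle\nu_l,t\rangle,\ \sin\langle\nu_l,t\rangle\big)_{l\in[p]}.$$
Then $\|\phi\|=1$. For $\eta=t-t'\in[-1,1]^D$, we have $\langle\phi(t),\phi(t')\rangle=\frac1p\sum_l\cos\langle\nu_l,\eta\rangle$. Its expectation is $\prod_j\cos\eta_j\in[0,e^{-\|\eta\|^2/2}]$. Both expressions are $D$-Lipschitz in $\eta$ for the $\ell_\infty$ norm.

Take an $\ell_\infty$-net of $[-1,1]^D$ with radius $1/(8DT)$ and size $(8DT)^D$. By Hoeffding's inequality and a union bound, for some $p=\mathcal O((DT^2+D^4)\log(DT))$ there is a draw with both of these properties:

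- The kernel is within $1/(4T)$ of its expectation on the net, and hence within $1/(2T)$ on all of $[-1,1]^D$.
- The empirical mean of every product of four coordinates of $\nu$ is within $D^{-2}$ of its expectation.

For a unit vector $v$, the second property gives $\frac1p\sum_l\langle\nu_l,v\rangle^4\le3+\|v\|_1^4D^{-2}\le4$. By Cauchy–Schwarz, for unit vectors $v,v'$,
$$\|\mathrm d\phi[v]\|^2=\tfrac1p\sum_l\langle\nu_l,v\rangle^2\le2,\qquad\|\mathrm d^2\phi[v,v']\|^2=\tfrac1p\sum_l\langle\nu_l,v\rangle^2\langle\nu_l,v'\rangle^2\le4.\qquad∎$$

## C Proof of Lemma 3

*Smoothness.* Each $f_y$ is a sum of $\mathcal O(1)$-smooth functions of disjoint blocks, so it is $\mathcal O(1)$-smooth. The Jacobian of $t$ is block diagonal, so it is $\mathcal O(1)$-bounded and $\mathcal O(1)$-Lipschitz in operator norm. Therefore both $u\mapsto U_k\phi(t(u))$ and $w\mapsto\zeta(\|w\|)w_k$ are bounded maps with bounded Lipschitz Jacobians, all with absolute constants. Their inner product is $\mathcal O(1)$-smooth, and so are the other two terms of $P_k$.

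*Minimizers.* Every reachable dataset has at most $n$ functions, of which at least $n/4$ are users and at least $n/4$ are permanent. Since $\Gamma_\theta$ is affine in $\theta$,
$$g_S=\lambda\Psi+(1-\lambda)P,\qquad\Psi(u)=\sum_j\Gamma^j_{\theta_j}(u_j),\qquad\lambda\in[\tfrac14,\tfrac34],\tag{3}$$
where $\theta_j$ is the average of the present users' bits in block $j$. By (1), $P=0$ forces $\|w\|\le1$, and so it holds exactly when $w=\Phi(u)$. The zero set of $\Psi$ is nonempty, compact and independent of the $\theta_j$. Thus $g_S^\star=0$, and the set of minimizers is compact and independent of $S$. Also $g_S(0)\le9D+1$.

*Gradients at minimizers.* At a minimizer every nonnegative loss $f_y$ vanishes, so $\nabla f_y=0$. There $\|w\|\le1$, which gives $\|\nabla P_k\|=\mathcal O(1)$.

*The PL inequality.* Let $\xi=w-\zeta(\|w\|)\Phi(u)$. Its Jacobian in $w$ differs from the identity by at most $\pi/400$ in norm. Hence $\|\nabla_wg_S\|\ge\|\xi\|/8$. Also $\|\nabla_uP\|\le\mathcal O(1)\|\xi\|$, so
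$$\tfrac14\|\nabla\Psi\|\le\|\nabla_ug_S\|+\mathcal O(1)\|\xi\|\le\mathcal O(1)\|\nabla g_S\|.$$
Summing Lemma 1 over the blocks gives $\Psi\le\mathcal O(1)\|\nabla\Psi\|^2$. Therefore $g_S\le\Psi+\frac12\|\xi\|^2\le\mathcal O(1)\|\nabla g_S\|^2$. ∎

## D Proof of Lemma 4

Condition on $\rho$ and on all randomness except the hidden vectors. Consider the stopped run in which every hidden vector is replaced by $0$, both in the losses and in the scores. Its queries and its models $x^{(i)}$, $i<T$, form at most $J+T\le2J$ points, which do not depend on the hidden vectors.

For each such point and each hidden $e$, the vector $\zeta(\|u_j\|)u_j$ has norm at most $400$. By Chebyshev's inequality, its inner product with $e$ has absolute value at least $1$ with probability at most $400^2/q$. The probability that this ever happens is at most $2JD\cdot400^2/q<0.01$.

Suppose that it never happens. All users have bit $0$ on type $0$ and bit $1$ on type $N$. By Lemma 1(2), the true and modified losses and scores agree in a neighborhood of each of these points. By induction over the interaction, the true stopped run equals the modified one. ∎

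## E Proof of Lemma 5

Let $\pi$ range over the at most $N^T$ possible request sequences of $i$ rounds, specified by user indices. Let $S_\pi$ be the resulting dataset. Let $E_\pi$ be the set of models on which some user absent from $S_\pi$ scores above $1/(2N)$. We claim that, for each fixed instance,
$$\Pr[\text{the conclusion fails}]\le e^\alpha\sum_\pi\mathcal R(S_\pi)(E_\pi)+\tfrac12.\tag{4}$$

Under (i), apply Definition 2 to $E=\{(\pi,x):x\in E_\pi\}$ and bound the probability of each $\pi$ by $1$. Under (ii), the adaptive run coincides, for each outcome of the method's coins, with the run on some fixed sequence $\pi$. A union bound over $\pi$ and Definition 2 give (4), even without the term $1/2$.

We now average over the instance. Fix $\pi$ and an absent user $y$, and condition on all $e_j^0,e_j^1$ and $U_k$. For each $l\in[r]$, exchanging $\rho(y-1,l)$ and $\rho(y,l)$ preserves the law of $\rho$ and the loss of every user other than $y$. Condition on $\rho$ up to these $r$ exchanges. Then $S_\pi$ and the map $t$ are fixed, while the orientations of the $r$ pairs are independent and uniform.

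Given $x'\sim\mathcal R(S_\pi)$, the value $\mathrm{score}_y(x')$ is therefore an average of $r$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality it exceeds $1/(2N)$ with probability at most $e^{-r/(8N^2)}$. The average of the right side of (4) is thus at most
$$e^\alpha N^{T+1}e^{-r/(8N^2)}+\tfrac12\le e^{-5}+\tfrac12<0.51.\qquad∎$$

## F Proof of Lemma 6

Fix $k$ and condition on all randomness except $U_k$. Identify $\mathbb R^{2p}$ with a coordinate subspace of $\mathbb R^q$, with orthogonal projection $\Pi$. Realize $U_k$ as the restriction of a Haar orthogonal matrix $O$.

A query to $P_k$ at $(u,w)$ can be answered from one *forward* product $O\phi(t(u))$ and one *backward* product $O^\top w_k$. Nothing else in the interaction uses $O$. For the analysis, also reveal $O^\top w_k^{(i)}$ when $x^{(i)}$, $i<T$, is published. There are at most $J$ forward and $2J$ backward products.

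At any time, let $\mathcal K$ be the span of the forward inputs and backward outputs so far. The history determines $O$ on $\mathcal K$. By invariance of Haar measure, $O$ is conditionally a uniform isometry from $\mathcal K^\perp$ onto $(O\mathcal K)^\perp$. Hence a backward product either leaves $\mathcal K$ unchanged or extends it by a conditionally uniform unit vector $\xi_l\in\mathcal K^\perp$. The vectors $\xi_l$ are orthonormal, and
$$\mathbb E\sum_l\|\Pi\xi_l\|^2\le2J\cdot\frac{2p}{q-3J}\le\frac1{3600m}.$$
By Markov's inequality and a union bound, with probability at least $0.99$ this sum is at most $1/36$ for every $k$.

At the end, $\mathcal K=V_k+\mathrm{span}\{\xi_l\}$. So $O^\top w_k^{(i)}=v+\xi$ with $v\in V_k$ and $\xi\in\mathrm{span}\{\xi_l\}$. On the event above, $\|\Pi\xi\|\le\|\xi\|/6$. Since $\Pi v=v$, we also have $\|\xi-\Pi\xi\|\le\|w_k^{(i)}\|$. Together these give $\|\Pi\xi\|\le\|w_k^{(i)}\|/\sqrt{35}$. The claim follows from $U_k^\top w_k^{(i)}=v+\Pi\xi$. ∎

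## G Proof of Theorem 1

Rescaling the arguments and values of all losses preserves $\kappa$, $M$ and $\mu\Delta/\sigma^2$. So we may assume $\mu=\mu_0$ and $\sigma=\sigma_0$. Take $\kappa_0=L_0/\mu_0$ and
$$m=\big\lfloor\min\{n/4,\ 1/(2048\epsilon)\}\big\rfloor.$$
For large enough $C$ we have $m\ge1$ and $m=\Omega(\min\{n,M\})$. We also have $\Delta\ge9D+1$, because $D=\mathcal O((1+\alpha)(n+T)^5)$. By Lemma 3, the requester satisfies Assumption 1.

Let $I$ be the set of $i\in\{0,\dots,T-1\}$ such that $x^{(i)}$ has objective value at most $8\epsilon$ and no absent user scores above $1/(2N)$. Markov's inequality and Lemma 5 give $\mathbb E|I|\ge(0.49-0.125)T$.

Let $Q$ be the total number of FOs. We show that on the events of Lemmas 4 and 6,
$$Q\ge\tfrac3{16}\,m|I|.\tag{5}$$
This is immediate if $Q>J=mT$. So assume that the stopped run is the whole run.

*Step 1: every model in $I$ exposes a present user.* Let $i\in I$. By (3), $\Psi(u^{(i)})\le32\epsilon\le1$. Lemmas 1 and 4 give $t_j(u^{(i)})=0$ on type $0$ and $t_j(u^{(i)})=1$ on type $N$. The sum of all $N$ scores telescopes to $1$, so some user scores at least $1/N$. That user is present, since $i\in I$. Hence the user $y_i$ who is deleted next scores at least $1/N$.

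*Step 2: the features are nearly orthogonal.* Write $\phi_i=\phi(t(u^{(i)}))$, and let $i<i'$ belong to $I$. User $y_i$ is absent after round $i'$, so her score has dropped by at least $1/(2N)$. The score is a linear functional of $t$ with norm $\sqrt{2/r}$. Therefore
$$\|t(u^{(i)})-t(u^{(i')})\|^2\ge\frac r{8N^2}\ge(T+1)\ln2+5.$$
Lemma 2 gives $|\langle\phi_i,\phi_{i'}\rangle|\le1/T$. The Gram matrix of $(\phi_i)_{i\in I}$ thus has norm at most $2$, and so does $\sum_{i\in I}\phi_i\phi_i^\top$.

*Step 3: the features are close to the queried subspaces.* Let $i\in I$. By (1) and (3),
$$\|w^{(i)}-\zeta(\|w^{(i)}\|)\Phi(u^{(i)})\|^2\le64\epsilon\le\frac1{32m}.$$
In particular $\|w^{(i)}\|\le2$, so the cutoff $\zeta$ equals $1$, and $\sum_k\|mw_k^{(i)}-U_k\phi_i\|^2\le m/32$. At least $m/2$ indices $k$ therefore satisfy $\|mw_k^{(i)}-U_k\phi_i\|\le1/4$. For each of them, Lemma 6 gives
$$\mathrm{dist}(\phi_i,V_k)\le\tfrac14+\tfrac15\cdot\tfrac54=\tfrac12.$$

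*Step 4: counting dimensions.* Let $\Pi_k$ be the orthogonal projection onto $V_k$. By Steps 2 and 3,
$$\frac34\cdot\frac m2|I|\le\sum_k\sum_{i\in I}\|\Pi_k\phi_i\|^2=\sum_k\mathrm{tr}\Big(\Pi_k\sum_{i\in I}\phi_i\phi_i^\top\Big)\le2\sum_k\dim V_k\le2Q.$$
This proves (5).

The events of Lemmas 4 and 6 fail with total probability at most $0.02$. Hence
$$\mathbb E\,Q\ge\tfrac3{16}\,m\,(0.365-0.02)\,T\ge mT/16.$$
Some fixed instance attains this average, and its requester is deterministic. ∎

## H Proof of Lemma 7

Write $g=g_S$. The batches are independent uniform samples without replacement. So the average of fixed vectors over a batch of nominal size $b$ is unbiased, with variance at most $1/b$ times their mean squared norm.

A smooth $\mu$-PL function has quadratic growth: $g(x)-g^\star\ge\frac\mu2\mathrm{dist}(x,\arg\min g)^2$ (Karimi et al., 2016). With Assumption 1 this gives
$$\frac1{|S|}\sum_{f\in S}\|\nabla f(x)\|^2\le2\sigma^2+\frac{4L^2}\mu(g(x)-g^\star).$$

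We use induction on $k$, starting from $g(z_0)-g^\star\le\epsilon_0$. In epoch $k$, put
$$G_l=\mathbb E[g(x_l)]-g^\star,\qquad X_l=\mathbb E\|v_l-\nabla g(x_l)\|^2,\qquad Y=\sum_{l<H}\mathbb E\|v_l\|^2.$$
Then $G_0\le2\epsilon_k$. Given the earlier anchors, the terms of $v_0$ are independent and their means sum to $\nabla g(z_{k-1})$. The induction hypothesis and the batch sizes give
$$X_0\le\frac{2\sigma^2+4L^2\epsilon_{s_k}/\mu}{8M_k+16\kappa^22^{k-s_k}}+\sum_{s_k<j<k}\frac{300L^2\epsilon_j/\mu}{1200\kappa^2K2^{k-j}}\le\frac{\mu\epsilon_k}2.$$

Let $\gamma=1/(2L)$. The error $v_l-\nabla g(x_l)$ has martingale increments, so $X_l\le X_0+L^2\gamma^2Y/H=X_0+Y/(4H)$. Smoothness and the PL inequality give
$$G_{l+1}\le(1-\gamma\mu)G_l-\frac\gamma4\mathbb E\|v_l\|^2+\frac\gamma2X_l.\tag{6}$$
Summing (6) yields $\frac\gamma4Y\le G_0+\frac{\gamma H}2X_0+\frac\gamma8Y$, that is, $Y\le16LG_0+4HX_0$. Hence $X_l\le2X_0+\mu G_0/4$. Unrolling (6) now gives
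$$G_H\le\big(e^{-8}+\tfrac18\big)G_0+X_0/\mu\le\epsilon_k.$$
Finally, since $H\le17\kappa$,
$$\mathbb E\|z_k-z_{k-1}\|^2\le H\gamma^2Y\le68\,G_0/\mu+289\,X_0/\mu^2\le300\,\epsilon_k/\mu.\qquad∎$$

## I Overall Complexity: Proof of Lemma 8

If $k\le k_0+1$, there are no batches $B_{k,j}$, and $A_k$ has nominal size $\mathcal O(M_k+\kappa^2)$. If $k>k_0+1$, then $\kappa^2K2^{k-k_0}\le M_k$, so $A_k$ and the $B_{k,j}$ have total nominal size $\mathcal O(M_k)$. The batches $C_{k,l}$ add $\mathcal O(\kappa^2)$. The first $j$ epochs therefore have total nominal size $\mathcal O(M_j+\kappa^2K)$. The case $j=K$ bounds the training cost.

A request changes a batch only if the inserted or deleted point belongs to that batch in the larger of the two datasets. For nominal size $b$ this has probability at most $b/n$. So some batch of the first $j$ epochs changes with probability $\mathcal O((M_j+\kappa^2K)/n)$, and otherwise $z_j$ does not move. The expected cost of a request has four parts.

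- Correcting sums whose anchors have not moved costs $\mathcal O((M+\kappa^2K)/n)$.
- Repeating inner loops costs $\sum_k\mathcal O(\kappa^2(M_k+\kappa^2K)/n)=\mathcal O(\kappa^2(M+\kappa^2K^2)/n)$.
- The batches $A_k$ use anchors of index at most $k_0$. If $k_0=0$, these never move. Otherwise $M_{k_0}<2\kappa^2K$, so they move with probability $\mathcal O(\kappa^2K/n)$. Recomputing these sums costs $\mathcal O(\kappa^2K(M+\kappa^2K)/n)$.
- For $j>k_0$, one of $z_{j-1},z_j$ moves with probability $\mathcal O(M_j/n)$. The batches $B_{k,j}$ with $k>j$ have total nominal size $\mathcal O(\kappa^2KM/M_j)$. Summing over $j$ gives $\mathcal O(\kappa^2K^2M/n)$.

The total is $\mathcal O(\kappa^2K^2(M+\kappa^2)/n)$. ∎
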